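# Prefix Budgets Can Be Exponentially Faster Than Terminal Budgets for Exact Trust-Region Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** CPPO (Mao et al., 2026) caps each token's divergence at $\delta$ and the average divergence of every response prefix at $\delta_b$. Its policy-improvement bound values the prefix constraints at less than a factor of two over one constraint on the whole response. We show that the difference in the number of updates can be exponential. We study exact surrogate maximization over tabular policies with horizon $T$, rewards in $[0,1]$, and token probabilities at least $\epsilon>0$. With prefix budgets, every run is optimal after $T\lceil1/\delta_b\rceil$ updates. With the terminal budget alone, for fixed $\delta_b<\delta\le1/4$ and $\epsilon\le T^{-2}$, we construct a reward and an initial policy whose value stays near zero for $2^{\Omega(\min\{T,\sqrt{T\log(1/\epsilon)}\})}$ updates, although the optimum is near one. The same obstruction appears whenever the cumulative budget stays flat, at sufficient height, over a long stretch of positions. We also show that the order $T/\delta_b$ is tight for the unweighted prefix budget when $4\delta_b\le\delta\le1/4$, $T\ge10\delta/\delta_b$, and $\epsilon$ is small.

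## 1 Introduction

Reinforcement learning for language models repeatedly optimizes a token-level surrogate near a rollout policy. Recent methods differ in what counts as near. DPPO bounds the divergence of each token (Qi et al., 2026). TRM tests the maximum or the average divergence of a whole response (Li et al., 2025). CPPO bounds a weighted average on every prefix (Mao et al., 2026).

Mao et al. compare these regions through a bound on the surrogate residual. Their constant for prefix budgets is smaller than the constant for a uniform threshold by the factor $\delta/\delta_b$. It is smaller than the constant for a terminal budget by only $2-2/T$. On this evidence, almost all the benefit comes from the last constraint, and the others could be dropped cheaply.

Counting updates gives a different answer. **A prefix budget reserves divergence for late tokens.** Whatever the earlier tokens spend, the next token may still move by $\delta_b$. **A terminal budget reserves nothing for them.** Early tokens can consume it in every round, and we show that this can continue for exponentially many rounds. The terminal region contains the unweighted prefix region and is contained in the uniform one, yet both of those always converge in $O(T)$ updates.

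All our results concern exact updates of tabular policies with a probability floor. The lower bounds choose both the reward and the initial policy. The contributions are as follows.

- We prove that prefix budgets reach the optimum within $T\lceil1/\delta_b\rceil$ updates, with or without CPPO's position weights and initial slack (Theorem 1).
- We match this order for the unweighted budget without slack, for long horizons, small floors and $4\delta_b\le\delta\le1/4$ (Theorem 2). There, the factor $\delta/\delta_b$ gained in the residual constant is lost in worst-case speed.
- We prove a lower bound for terminal budgets, and more generally for budgets with a long flat stretch of sufficient height (Theorem 3). It is exponential for exponentially small floors and stretched exponential for polynomially small ones. The maximizer is unique in each of these rounds, so tie-breaking plays no role.

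## 2 Preliminaries

### 2.1 Finite-horizon surrogate and exact updates

Fix a prompt. A response $y=(y_1,\dots,y_T)$ receives a reward $R(y)\in[0,1]$. The state at position $t$ is $s_t=y_{<t}$, so the states form a tree.

A policy assigns to each state an arbitrary distribution on a finite vocabulary, subject to a floor: every token has probability at least $\epsilon>0$. This ensures common support. Write $J(\pi)=\mathbb E_\pi R$, and let $J^\star$ be the maximum over this class.

Let $d^\mu(s)$ be the probability that $\mu$ visits $s$, and let $Q^\mu$ be its action value. The surrogate of Qi et al. and Mao et al. is

$$
L_\mu(\pi)=\mathbb E_\mu\Big[R\sum_t\Big(\frac{\pi(y_t\mid s_t)}{\mu(y_t\mid s_t)}-1\Big)\Big]
=\sum_s d^\mu(s)\sum_v\big(\pi(v\mid s)-\mu(v\mid s)\big)Q^\mu(s,v).
\tag{1}
$$

We call the inner sum the *local gain* at $s$.

A *run* is a sequence $\pi_0,\pi_1,\dots$ in which $\pi_{k+1}$ maximizes $L_{\pi_k}$ over the trust region around $\pi_k$. Round $k$ leads from time $k$ to time $k+1$. Positive affine transformations of $R$ do not change the runs.

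### 2.2 From prefix constraints to budget envelopes

Let $D_t$ be the total variation distance between $\mu(\cdot\mid s_t)$ and $\pi(\cdot\mid s_t)$. Take weights $w_t\in(0,1]$ and an *envelope* $0<B_1\le\dots\le B_T\le\infty$. The trust region requires, along every response and for every $t$,

$$
w_tD_t\le\delta,\qquad \sum_{j\le t}w_jD_j\le B_t .
\tag{2}
$$

The region is unchanged if $B$ is replaced by

$$
U_0=0,\qquad U_t=\min\{U_{t-1}+\delta,\;B_t\}.
$$

The *reserve* of position $t$ is $u_t=(U_t-U_{t-1})/w_t$. If $U_m=\dots=U_{m+G}=U$, the positions $m+1,\dots,m+G$ form a *plateau* of length $G$ and height $U$.

The table lists the regions of interest. Here $\delta_b<\delta$, the weights are non-increasing, and $W_t=\sum_{j\le t}w_j$.

| Region | $B_t$ | Reserves |
|---|---|---|
| Uniform threshold ($w\equiv1$) | $\infty$ | $u_t=\delta$ |
| Prefix budget | $\delta_bW_t$ | $u_t=\delta_b$ |
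| Prefix budget with CPPO's initial slack | $\delta+\delta_bW_{t-1}$ | $u_t\ge\delta_b$ |
| Terminal budget ($w\equiv1$) | $\delta_bT$ | $u_t=0$ for $t>\lceil T\delta_b/\delta\rceil$ |

Mao et al. state their theorem without the prefix constraint at $t=T$. Our results on prefix budgets hold with or without it.

## 3 Reserves and plateaus

This section states the results and explains the main construction. Full proofs are in Appendix B.

### 3.1 Update bound under prefix constraints

**Theorem 1 (Positive reserves).** *If every reserve is positive, then for every reward and initial policy, every run has $J(\pi_k)=J^\star$ for all $k\ge\sum_t\lceil1/u_t\rceil$. In particular, $T\lceil1/\delta\rceil$ updates suffice for the uniform threshold, and $T\lceil1/\delta_b\rceil$ suffice for either prefix budget.*

The proof is backward induction. It treats each position as if it received only its own reserve. This may look pessimistic, because unused budget carries forward, but the earlier tokens can in fact be kept busy.

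**Theorem 2 (Tightness).** *Let $w\equiv1$, $B_t=\delta_bt$, $4\delta_b\le\delta\le1/4$, and $T\ge10\delta/\delta_b$. For every sufficiently small $\epsilon$, there are a reward on $\{0,1\}^T$ and an initial policy such that every run has $J(\pi_k)<J^\star$ for all $k<T/(50\delta_b)$.*

**Uniform token-level threshold.** Under these assumptions, the worst-case time to exact optimality is larger for the prefix budget than for the uniform threshold by a factor of order at least $\delta/\delta_b$.

### 3.2 Lower bound on a plateau

**Theorem 3 (Plateaus).** *Let $w\equiv1$, $\delta\le1/4$, and $\epsilon\le\min\{(\delta/2)^4,1/T\}$. For an integer $n\ge1$, put*

$$
H=\lceil1/\delta\rceil,\qquad \Lambda=20+\Big\lceil\frac{4n}{\log_2(1/\epsilon)}\Big\rceil .
$$

*Suppose there is a plateau of length at least $(7n+2H+27)\Lambda$ and height at least $\Lambda\delta$. Then there are a reward $R:\{0,1\}^T\to[0,1]$ and an initial policy such that the first $2^n$ updates are unique and*

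$$
J(\pi_k)\le2\epsilon\quad\text{for all }k\le2^n,\qquad\text{while}\qquad J^\star\ge1-T\epsilon .
$$

**Terminal budget.** Fix $\delta_b<\delta\le1/4$, and let $\epsilon\le T^{-2}$. The terminal budget has a plateau of length $T-\lceil T\delta_b/\delta\rceil$ and height $T\delta_b$. For large $T$, Theorem 3 therefore applies with

$$
n=\Omega\big(\min\{T,\sqrt{T\log(1/\epsilon)}\}\big).
$$

This gives $2^{\Omega(\sqrt{T\log T})}$ updates at $\epsilon=T^{-2}$, and $2^{\Omega(T)}$ updates at $\epsilon\le2^{-T}$. The bound of Theorem 1 does not depend on $\epsilon$.

**Sparse prefix constraints.** Suppose the unweighted prefix constraint is imposed only at every $K$th position, with the same fixed thresholds. For large $K$ there is then a plateau of length and height $\Omega(K)$. A polynomial update bound that holds for all floors requires $K=O(\log T)$.

For runs that stay on a fixed grid, the exponential dependence on plateau length has the right order.

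**Proposition 4 (Upper bound on a grid).** *Let the vocabulary be binary, let $w\equiv1$, and let $G$ be the length of the longest plateau, or zero if there is none. Suppose $\delta$, all finite $B_t$, and all token divergences of a run are multiples of $\gamma>0$. Then the run is optimal after $T(1+\lceil1/\gamma\rceil)^{G+1}$ updates.*

The updates in Theorem 3 can be placed on this grid whenever $\delta$, the finite $B_t$ and $1-2\epsilon$ are multiples of some $\gamma\ge\sqrt\epsilon$.

### 3.3 Mechanism of the construction

A terminal budget allows a constant fraction of the states on every response to move in each round. The construction must make it strictly optimal to spend all of this on small gains. It has four parts.

1. A **buffer** of early positions reverses direction in every round. It consumes all of the budget except an amount $b$.
2. Below it lies a binary tree of depth $n$ with a **lock** at each leaf. A lock is a conjunction of unlikely tokens. Its marginal value is tiny until it receives budget, and large afterwards.
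3. Each internal node of that tree carries a **block** of positions. The block reverses direction whenever a lock below it finishes. While it reverses, it withholds budget from its subtree. Each level thereby slows the next by about a factor of two.
4. Below the last lock lies a **vault**, which holds the only large reward.

The locks are released one after another, and they drive both the blocks and the buffer. The vault receives no budget for at least $2^n$ rounds.

## 4 A numerical instance

Mao et al. use 8k-token responses with $\delta=0.15$ and $\delta_b=0.015$ for their post-trained model. Take these thresholds, with $T=8192$ and $\epsilon=2^{-20}$. The terminal plateau has length $7372$. For $n=33$ we have $H=7$ and $\Lambda=27$, so Theorem 3 needs length $7344$.

| Region | Guarantee |
|---|---|
| Uniform threshold | Every run is optimal after $57{,}344$ updates. |
| Prefix budget | Every run is optimal after $548{,}864$ updates. |
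| Terminal budget | Some instance has $J^\star>0.99$, but $J\le2^{-19}$ after $2^{33}>8\times10^9$ updates. |

These figures are evaluations of the theorems. We ran no training experiments.

## 5 Conclusion

CPPO's intermediate prefix constraints save less than a factor of two in its residual bound, but they can save an exponential factor in exact updates. They do so by guaranteeing every position a share of the budget. In the setting of Theorem 2, the resulting order $T/\delta_b$ cannot be improved.

These results concern the constraint sets, and do not analyze sampled gradient masks or neural policies. The hard instances use graded rewards and chosen initial policies. We do not know whether the separation survives with deterministic binary rewards or a uniform initial policy, or whether $2^{\Omega(T)}$ holds for polynomially small floors.

## Appendix A. Related work

We group earlier work by the quantity it bounds.

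**Surrogate residuals.** Kakade and Langford (2002) and Schulman et al. (2015) bound the error of one update. Li et al. (2025) and Qi et al. (2026) give versions for language models. The closest work is Mao et al. (2026), which supplies the prefix constraints and the two comparisons revisited here. These three language-model papers do not bound the number of updates, and we know of no earlier separation of prefix and terminal budgets in that measure.

**Pivot and policy-iteration counts.** Making some variables repeat their work after each move of others goes back to Klee and Minty (1972). Jeroslow (1973) did this for the rule of greatest improvement. Melekopoglou and Condon (1994), Disser and Mosis (2023), and Disser et al. (2025) give lower bounds for single-switch policy iteration. Fearnley (2010) and Zhong and Ye (2026) treat simultaneous switches. Our delays serve a purpose similar to the deceleration lanes of Friedmann (2009) and Fearnley.

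Those results do not cover the present setting. On a prefix tree, unrestricted simultaneous switching ends in $T$ rounds. The budget (2) is also far more generous than a single switch, since it applies to each response separately and the surrogate allocates it optimally.

**Gradient iteration counts.** Li et al. (2023) show that softmax policy gradient can take exponential time. Our locks also have small derivatives. This alone cannot slow an exact update, as Theorem 1 shows, so the construction must also exhaust the budget in every round.

**Proof tools.** Backward induction is standard. Lemma 6 is the greedy argument for nested constraints (Edmonds, 1970), written with the Abel summation that Mao et al. use for their residual bound.

## Appendix B. Full proofs

### B.1 Positive reserves (Theorem 1)

Call a state *solved* if the policy is optimal from that state onward. Suppose the children of $s$ are solved. The *excess* of $s$ is then the total probability above the floor on tokens that do not maximize $Q(s,\cdot)$. The state is solved exactly when its excess is zero.

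Given an update, the *allowance* of a state at position $t$ is

$$
\beta=\min\Big\{\delta,\;U_t-\sum_{j<t}w_jD_j\Big\}\Big/w_t\ \ge\ u_t .
$$

**Lemma 5.** *A maximizer has nonnegative local gain at every state and keeps solved states solved. If a state has solved children, excess $m$ and allowance $\beta$, its new excess is at most $(m-\beta)^+$.*

*Proof.* Resetting a state to $\mu$ preserves (2), and every state has $d^\mu(s)>0$. Hence no local gain is negative. At a solved state no local gain is positive either. Backward induction shows that such a state stays solved.

For the last claim, reset all proper descendants of the state. This leaves the objective unchanged. Since $U$ is non-decreasing, any move of size at most $\beta$ is now feasible at the state.

No suboptimal token has gained probability, because redirecting that gain to an optimal token would be better. Suppose less than $\min\{m,\beta\}$ has been removed from suboptimal tokens. Removing slightly more, and placing all the removed mass on one optimal token, is then feasible and strictly better. ∎

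*Proof of Theorem 1.* Once all states after position $t$ are solved, Lemma 5 solves those at position $t$ within $\lceil1/u_t\rceil$ rounds. Sum over $t=T,\dots,1$. ∎

### B.2 Left-to-right updates

From now on the vocabulary is $\{0,1\}$ and $w\equiv1$. Put $r=1-2\epsilon$ and $H=\lceil1/\delta\rceil$. A state has one parameter, the probability $p\in[\epsilon,1-\epsilon]$ of token 1. We use the following terms.

- The *gap* is $g(s)=Q(s,1)-Q(s,0)$. The state *prefers* 1 if $g>0$, and 0 if $g<0$.
- The *distance* is the distance from $p$ to the preferred endpoint. The state is *settled* if this is zero.
- The *capacity* is $c=\min\{\delta,\text{distance}\}$.

The *left-to-right update* moves each state toward its preferred endpoint by

$$
x_t^*=\min\Big\{c_t,\;U_t-\sum_{j<t}x_j^*\Big\}.
$$

**Lemma 6.** *Let $x_t$ be the sizes of the moves of a maximizer along a response whose first $m$ gaps are nonzero. For $t\le m$, these moves go in the preferred direction, and*

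$$
E_t:=\sum_{j\le t}(x_j^*-x_j)\ge0 .
$$

*Suppose also that, over the positions $t\le m$ with $c_t>0$, the numbers $f_t$ strictly decrease and exceed $\theta$. Then*

$$
\sum_{t\le m}f_t(x_t^*-x_t)\ge\theta E_m ,
$$

*with equality only if $x_t=x_t^*$ for all $t\le m$.*

*Proof.* Lemma 5 gives the direction, so $x_t\le c_t$. The prefix sums of $x^*$ satisfy $\Sigma_t^*=\min\{\Sigma_{t-1}^*+c_t,U_t\}$. Those of $x$ satisfy the same relation with $\le$. Induction gives $E_t\ge0$.

Let $t_1<\dots<t_q$ be the positions of positive capacity. If there are none, the claim is trivial. Otherwise Abel summation gives

$$
\sum_{t\le m}f_t(x_t^*-x_t)-\theta E_m
=\sum_{i<q}(f_{t_i}-f_{t_{i+1}})E_{t_i}+(f_{t_q}-\theta)E_{t_q}.
$$

Every coefficient on the right is positive. ∎

Both lower bounds follow the same plan. We prescribe preferences and compute the resulting left-to-right schedule. We then give a reward for which each scheduled update is the unique maximizer.

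### B.3 Tightness for the prefix budget (Theorem 2)

*Step 1: layout.* Put $n=\lfloor T/8\rfloor$, so that $n\ge T/10\ge\delta/\delta_b$. Divide the first $8n$ positions into $2n$ groups of four.

The last position in each of the first $2n-1$ groups is a buffer position. For $1\le i\le n$, the first three positions of group $2n+1-i$ form *stage $i$*. They are two gates $z_i,z_i'$ followed by a key $v_i$. Thus stage 1 is the deepest. All other positions are padding and prefer 0.

Every state starts at $p=\epsilon$. The scheduled policies depend only on position, so all tokens are independent.

*Step 2: schedule.* The stages run in the order $1,\dots,n$. Each has a slow phase followed by a fast phase. Gates and keys prefer 0 until stated otherwise.

At the start of the slow phase of stage $i$, the key $v_i$ switches its preference to 1. Every buffer position before the stage now prefers the endpoint opposite to its current one.

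The slow phase lasts $h=\lceil r/(4\delta_b)\rceil$ rounds. In each of the first $h-1$, those buffer positions move by $4\delta_b$ and the key moves by $3\delta_b$. In the last, the buffer positions settle. The key moves by at least $3\delta_b$, since its distance exceeds $r/4>3\delta_b$.

In the fast phase, the two gates prefer 1. All earlier positions are settled and $4n\delta_b\ge3\delta$, so the gates and the key move at capacity. For small $\epsilon$, this phase takes $H$ rounds, and the last step of the gates is

$$
\tau=r-(H-1)\delta\ \ge\ \tau_0:=\tfrac12\big(1-(H-1)\delta\big)>0 .
$$

*Step 3: reward.* Let $\nu=\epsilon+3\delta_b(h-\frac12)$ and $\chi_0=1$. For $i\ge1$, let

$$
\chi_i=1-\frac{2(1-\epsilon-z_i)}{\tau},\qquad
\phi_i=\frac{z_i\,(z_i'-1+\epsilon+\tau)}{\tau(1-\epsilon)} .
$$

Both have mean 1 once stage $i$ has ended. Before that, $\mathbb E\chi_i\le-1$ and $\mathbb E\phi_i\le0$. Until the gates move, $\mathbb E\phi_i=O(\epsilon)$. Here $O(\cdot)$ holds $T,\delta,\delta_b$ fixed.

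If buffer position $t$ precedes exactly $n_t$ stages, put $X_t=1+2\sum_{1\le i<n_t}(-1)^i\phi_i$. Let $\alpha_i=(\tau_0\delta_b/20)^i$ and $\eta=\alpha_{n+1}/T$. Before rescaling to $[0,1]$, the reward is

$$
\sum_{i=1}^n\alpha_i(z_i+z_i'+\epsilon)(v_i\chi_{i-1}-\nu)
+\eta\sum_{t\text{ buffer}}\Big(2-\frac tT\Big)y_tX_t-\sum_{t\text{ padding}}y_t .
$$

The gaps have the prescribed signs:

- The gap of key $i$ is $\alpha_i(z_i+z_i'+\epsilon)\,\mathbb E\chi_{i-1}$.
- The term of stage $i$ contributes at most $-\delta_b\alpha_i$ to the gap of its gates before its fast phase, and at least $\delta_b\alpha_i$ from then on. All other terms contribute at most $(6\alpha_{i+1}+8T\eta)/\tau<\delta_b\alpha_i$ in absolute value.
- During stage $i\le n_t$, we have $(-1)^{i-1}\mathbb EX_t\ge1-O(\epsilon)$. In the slow phase this quantity is $1+O(\epsilon)$. From stage $n_t$ onward, $\mathbb EX_t$ is constant.
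- Padding has gap $-1$.

*Step 4: optimality.* In a fast phase every state moves at capacity, so the scheduled update is the unique maximizer.

In a slow phase, let $m$ be the last position before the stage. For small $\epsilon$, the absolute gaps of the buffer positions up to $m$ strictly decrease and exceed $\eta/2$. By Lemma 6, a maximizer loses at least $\eta E_m/2$ on these positions, relative to the schedule.

The key is the only later position with positive capacity, and it can move at most $E_m$ farther than scheduled. Given the first $m$ tokens, its mean gap is $3\epsilon\alpha_i<\eta/2$. Maximality therefore forces $x=x^*$ up to position $m$, and then at the key.

Some state has positive capacity at every time before $nh$, so the policy is not yet optimal. Finally, $nh\ge T/(50\delta_b)$ when $r\ge4/5$. ∎

### B.4 Layout and schedule on a plateau

We now prove Theorem 3. Put

$$
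\lambda=\epsilon^{1/4},\quad \ell=\Lambda-3,\quad e=\lceil\log_2(8H)\rceil,\quad
A=2^{e+n},\quad V=e+n+\ell+5,\quad P=3\Lambda r .
$$

The hypotheses give $\lambda\le\delta/2\le1/8$, $4\le H\le1/\lambda$, $T\le\lambda^{-4}$ and $2^n\le\lambda^{17-\ell}$. Since $A<16H2^n$,

$$
64T^2A\lambda^{\ell-4}\le1 .
\tag{3}
$$

Let $U$ be the height of the plateau. Let $t_0\ge0$ be the last index with $U_{t_0}\le U-(\ell+2)\delta$, and put $b=U-U_{t_0}$. Using $1\le H\delta\le5/4$, we get

$$
(\ell+2)\delta\le b<\Lambda\delta,\qquad 2Hb\le P\le4Hb .
\tag{4}
$$

**Positions.** Positions $1,\dots,t_0$ form the buffer. The plateau begins with the following parts, in order.

1. There are $e$ bits encoding a shift $\sigma\in\{0,\dots,2^e-1\}$.
2. For each $i=0,\dots,n-1$, there is a *level-$i$ block* of $3\Lambda$ positions, followed by bit $i$ of an index $j\in\{0,\dots,2^n-1\}$. Bit 0 is the least significant.
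3. A *fuse* has a long part of $3\Lambda(n+8)$ positions, then a short part of $H\Lambda$ positions.
4. A *lock* consists of tokens $z_1,\dots,z_\ell,z',z''$.
5. A *vault* has $V$ positions.

These parts use $(6n+24+H)\Lambda+2e+2n+2\Lambda+1$ positions. Since $e\le H+2$, they fit in the plateau. All remaining positions are padding.

Call $a=(\sigma,j)$ the *address*. A scheduled probability will depend only on the position and on the address bits already emitted. There is thus one level-$i$ block for each pair $(\sigma,\,j\bmod2^i)$, and one fuse and one lock for each address. Given the address, the tokens are independent.

**Release times.** Define

$$
k_a=\sigma+\lceil2Pj/b\rceil,\qquad a^\star=(0,2^n-1),\qquad N=k_{a^\star}.
$$

By (4), consecutive release times with the same shift differ by between $4H$ and $8H$. Hence $N\ge2^n$. Since $2^e\ge8H$, every round before $N$ is the release time of some address.

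**Initial policy.** All positions outside the fuses and locks start at $p=\epsilon$.

The distances to $1-\epsilon$ in the fuse at $a$ sum to

$$
F_a=k_ab-P\sum_{i=0}^{n-1}\lfloor j/2^i\rfloor .
$$

The last sum lies in $[2j-n,2j]$, so $0\le F_a\le16Hb+nP\le(n+8)P$. Assign $\min\{F_a,Hb\}$ to the short part, with each distance at most $\delta$. Assign the rest to the long part.

In each lock, $z''$ starts at $1-\epsilon-2\delta$ and the other tokens start at $p_0$. To define $p_0$, let $\varrho=r-\delta\lfloor r/\delta\rfloor$. Set $p_0=\epsilon$ if $\varrho\ge\lambda^2$, and $p_0=\epsilon+\varrho$ otherwise.

Write $p_i=\min\{p_0+i\delta,1-\epsilon\}$. Let $h$ be the first index with $p_h=1-\epsilon$, and put $\tau=p_h-p_{h-1}$. Then

$$
p_0\le2\lambda^2\le\lambda\delta,\qquad \tau\ge\lambda^2,\qquad 2\le h\le H .
\tag{5}
$$

**Preferences.** The *age* of lock $a$ at time $k$ is $(k-k_a)^+$. The lock is *finished* if its age is at least $h$. We prescribe the following preferences.

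- The buffer prefers 1 at even times and 0 at odd times.
- A block prefers 1 exactly when an odd number of the locks below it are finished.
- Fuses and locks prefer 1.
- Address bits, vaults and padding prefer 0, and so never move.

Apply left-to-right updates. Buffer position $t$ alternates between $\epsilon$ and $\epsilon+u_t$, so exactly $b$ reaches the plateau in every round. Each part of the plateau spends some of what it receives and passes on the rest.

**Lemma 7 (Schedule).** *Lock $a$ receives nothing before round $k_a$. In rounds $k_a,\dots,k_a+h-1$, its fuse and all blocks above it are settled, and all its positions move at capacity.*

*Proof.* If a part passes on a positive amount in some round, all its positions have moved at capacity. With fixed preferences, it is therefore settled after $H$ such rounds.

In particular, a block with a fixed preference is settled once it has received $P+(H-1)b$. Otherwise it would have spent less than $P$ and passed on at most $(H-1)b$.

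*Step 1: blocks.* Fix $\sigma$ and write $k_j=k_{(\sigma,j)}$. We claim that at time $k_j$, the level-$i$ block above $j$ is settled and has spent exactly $P\lfloor j/2^i\rfloor$ in total. We use induction on $j$, and for fixed $j$ on $i$.

If $j<2^i$, no lock below the block has finished, so the block has not moved.

Otherwise let $j'=j-2^i$. The indices $j$ and $j'$ share their blocks at levels $0,\dots,i$. By induction, between times $k_{j'}$ and $k_j$ the blocks at levels $l<i$ together spend

$$
P\sum_{l<i}2^{i-l}=P(2^{i+1}-2).
$$

In the same period the plateau receives more than $2^{i+1}P-b$. The level-$i$ block therefore receives more than $2P-b$.

This block is settled at time $k_{j'}$. Its preference changes exactly once in the period, at time $k_{j'}+h$. After that change, by (4), it receives more than

$$
2P-(H+1)b\ \ge\ P+(H-1)b .
$$

It thus settles again, having spent exactly $P$ more. This proves the claim.

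*Step 2: fuses.* Suppose a fuse passes on a positive amount in some round. Its short part then ends that round settled, because all its distances are at most $\delta$.

If $F_a\le Hb$, the long part was settled from the start. If $F_a>Hb$, the long part has passed on at least $Hb$ in total. This takes at least $H$ rounds, so the long part is settled too. Hence the total output of the fuse is always $(\text{total input}-F_a)^+$.

By Step 1, the total input at time $k_a$ is exactly $F_a$. At that time the fuse is settled and has passed on nothing.

No lock with the same shift finishes strictly between times $k_a$ and $k_a+h$, so the blocks above $a$ stay settled. The lock therefore receives $b\ge(\ell+2)\delta$ in each of these $h$ rounds. ∎

### B.5 A reward that produces the preferences

Throughout, expectations refer to the scheduled policy at a time $k<N$. Let $\widetilde{\mathbb E}$ denote the same expectation with the address bits replaced by fair coins.

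**Reading a lock.** Put $Z=z_1\cdots z_\ell$ and

$$
\phi=\frac{Z\,(z'-p_{h-1})}{\tau p_h^\ell},\qquad
\psi=\frac{Z\,(1-\epsilon-z'')}{\delta p_1^\ell}.
$$

By Lemma 7 and (5), their means given the address behave as follows.

- At age 0, both means have absolute value at most $\lambda^{\ell-2}$.
- The mean of $\phi$ is nonpositive at ages below $h$, and equals 1 from age $h$ onward.
- The mean of $\psi$ equals 1 at age 1, and 0 at all later ages.

Each of $\phi,\psi$ is $Z$ times an affine function of $(z',z'')$. The values and slopes of that function are bounded in absolute value by $\Gamma=\lambda^{-2}\delta^{-\ell}$.

**Signals.** Call buffer, block and fuse positions *control positions*. Let $\mathcal A$ contain exactly one address released in each even round before $N$. Define

$$
X_t=\begin{cases}
1-2A\,\mathbf 1[a\in\mathcal A]\,\psi & t\text{ in the buffer},\\
-1+2^{n-i+1}(-1)^{\lfloor j/2^i\rfloor}\phi & t\text{ in a level-}i\text{ block},\\
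1 & t\text{ in the fuse}.
\end{cases}
$$

Locks of age 0 contribute at most $\kappa:=2A\lambda^{\ell-2}$ in absolute value to $\widetilde{\mathbb E}[X_t\mid s_t]$. By (3), $\kappa\le1/(5T)$. Apart from this error, the conditional means are as follows.

For the buffer, the mean is $(-1)^k$. Indeed, exactly one lock in $\mathcal A$ has age 1 at odd times, and none does at even times.

For a block with $q$ finished locks below it, the constant and those locks contribute

$$
-1+2\sum_{l=0}^{q-1}(-1)^l=(-1)^{q+1}.
$$

At most one further lock below it has positive age. That lock contributes $2(-1)^q$ times a nonpositive number, which preserves the sign. When such a lock exists, the block is settled by Lemma 7.

Thus every signal has the prescribed sign, and

$$
\big|\widetilde{\mathbb E}[X_t\mid s_t]\big|\in[1-\kappa,1+\kappa]
\quad\text{at every control state of positive capacity.}
\tag{6}
$$

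**Core reward.** Let $\eta_t=2-t/T$ and $C=4TA\Gamma$. Define

$$
R_0=\sum_{t\text{ control}}\eta_ty_tX_t+CZ(1+z'+z'')
+\frac1{8T}\sum_{t\text{ lock}}y_t-\sum_{t\text{ vault or padding}}y_t .
$$

Consider its gaps under $\widetilde{\mathbb E}$.

A control token appears only in its own term and does not affect the law of later tokens. Its gap is therefore $\eta_t\widetilde{\mathbb E}[X_t\mid s_t]$. We have

$$
\frac{\eta_t}{\eta_{t+1}}\ge1+\frac1{2T}>\frac{1+\kappa}{1-\kappa}.
$$

By (6), along every response the absolute gaps at control states of positive capacity strictly decrease and exceed $1/2$.

The total coefficient of $Z$ in $R_0$ lies in $[0,4C]$ and is non-decreasing in $z'$ and $z''$. Hence every lock gap is positive. At age 0, given all tokens before the lock, each lock position has mean gap at most

$$
4Cp_0^{\ell-1}+\frac1{8T}\le8TA\lambda^{\ell-4}+\frac1{8T}\le\frac1{4T}.
\tag{7}
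$$

Vault and padding positions have gap $-1$ under $R_0$.

**Removing the fair coins.** Let $\omega(a)$ be the probability of address $a$ when each bit equals 1 with probability $\epsilon$. Put

$$
\Omega(a)=\frac1{A\,\omega(a)},\qquad S=\epsilon^{-(e+n+\ell)},\qquad M=8TS/\epsilon .
$$

Since $|R_0|\le5C$, we have $|\Omega R_0|\le20T\Gamma\epsilon^{-(e+n)}\le S$. Also,

$$
\Omega(a^\star)\ge\frac{(2\epsilon)^{-n}}{16H}\ge1,\qquad
M\epsilon^{V-1}=8T\epsilon^3\le\frac1{4T}.
\tag{8}
$$

Let $I$ indicate that $a=a^\star$ and all vault tokens equal 1. The final reward is

$$
R=\frac{R^\circ+4TS}{M+8TS},\qquad
R^\circ=\Omega(a)R_0-3S\sum_{t\text{ address}}y_t+MI .
$$

The first two terms of $R^\circ$ together have absolute value at most $4TS$. Therefore

$$
R\in[0,\epsilon]\ \text{ if }I=0,\qquad R\in[1-\epsilon,1]\ \text{ if }I=1 .
\tag{9}
$$

### B.6 Optimality of the schedule (Theorem 3)

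Suppose $\pi_k$ is the scheduled policy, with $k<N$. We show that the scheduled update is the unique maximizer for $R^\circ$, and hence for $R$.

*Step 1: change of measure.* The gap of an address state is at most $2S-3S+M\epsilon^V<0$. These states are at $p=\epsilon$, so no maximizer moves them.

At any other state, let $\tilde d(s)$ be its probability under fair address bits, and put $\tilde g(s)=d^{\pi_k}(s)g(s)/\tilde d(s)$. For an update that leaves the address states fixed, (1) becomes

$$
\widetilde{\mathbb E}\sum_{t\text{ not address}}\tilde g(s_t)\big(\pi(1\mid s_t)-\pi_k(1\mid s_t)\big).
$$

Since $\Omega$ is the likelihood ratio between the two address laws, $\tilde g$ equals the gap of $R_0$ computed above. The only exception is the vault at $a^\star$, where $MI$ also contributes. By (8), at each position of that vault, the mean of $\tilde g^+$ given the tokens before the vault is at most $1/(4T)$.

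*Step 2: positions before the lock.* Let $m$ be the last fuse position, and let $x$ be the moves of a maximizer. Up to position $m$, the true preferences are the prescribed ones, so the scheduled moves are $x^*$. Lemma 6 gives, along every response,

$$
\sum_{t\le m,\ t\text{ not address}}|\tilde g(s_t)|\,(x_t^*-x_t)\ \ge\ \tfrac12E_m ,
\tag{10}
$$

with equality only if $x=x^*$ up to position $m$.

*Step 3: the remaining positions.* Condition on the first $m$ tokens. They determine $a$ and $E_m$.

If $k\ge k_a$, then $a\ne a^\star$. Every later state has a nonzero gap and moves at capacity in the schedule. Any different move there is strictly worse.

If $k<k_a$, Lemma 7 shows that the schedule spends all of $U$ by position $m$. The maximizer has then spent $U-E_m$. The lock and vault lie on the plateau, so each of their states moves by at most $E_m$. Such a move is upward, by Lemma 5 for the lock and by the floor for the vault. Padding does not move. By (7) and Step 1, the conditional gain after position $m$ is at most $E_m/4$.

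Combining either case with (10), the scheduled update is at least as good as the maximizer, conditionally on every prefix of length $m$. All these prefixes have positive probability, so equality must hold for each. This forces $x=x^*$ up to position $m$. Then $E_m=0$, and the later moves also agree with the schedule.

*Step 4: values.* By induction, the run follows the schedule through time $N\ge2^n$. The vault has not moved by then, so (9) gives

$$
J(\pi_k)\le\epsilon+\epsilon^V\le2\epsilon\qquad(k\le N).
$$

The event $I=1$ specifies fewer than $T$ tokens. A policy that gives each of them probability $1-\epsilon$ has value at least $(1-\epsilon)^T\ge1-T\epsilon$. ∎

### B.7 Upper bound on a grid (Proposition 4)

Put $q=\lceil1/\gamma\rceil$. Suppose all states after position $m$ are solved. Let $t\le m$ be the last position with positive reserve. It exists because $B_1>0$. Then $U_t=\dots=U_m$ and $m-t\le G$.

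Say that a round *funds* a state at a position $i\in[t,m]$ if its proper ancestors spend less than $U_m$. A funded state has allowance at least $\gamma$. Siblings are funded in the same rounds.

We claim that a state $s$ at position $i$ is solved after $f_{m-i+1}$ rounds that fund it, where $f_l=(q+1)^l-1$. Once its children are solved, $q$ funded rounds suffice by Lemma 5. This proves the claim for $i=m$.

Let $i<m$, and suppose some child is unsolved. A round that does not fund the children leaves their values unchanged, and hence leaves $g(s)$ unchanged. If such a round funds $s$, then $s$ moves by at least $\gamma$.

In that case $g(s)\ne0$. Otherwise resetting $s$ would give another maximizer. That maximizer would leave a positive allowance to an unsolved descendant with solved children, without moving it. This contradicts Lemma 5.

Thus, between rounds that fund the children, $s$ moves in one direction, and it can do so at most $q$ times. By induction, the number of funded rounds needed is at most

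$$
(q+1)f_{m-i}+q=f_{m-i+1}.
$$

Every round funds the states at position $t$, so they are solved within $(q+1)^{G+1}$ rounds. Repeating the argument at most $T$ times solves the root. ∎

Finally, suppose $\delta$, the finite $B_t$ and $r$ are multiples of $\gamma\ge\sqrt\epsilon$. In Appendix B.4 we then have $p_0=\epsilon$, and $b$, $P$ and every $F_a$ are multiples of $\gamma$. Choosing the fuse distances to be multiples of $\gamma$ puts every scheduled move on the grid, as stated after Proposition 4.
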